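# Tree-Based On-Line Reinforcement Learning with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-iteration with regression trees (FQIT) performs well in practice, but it has to keep every transition it has seen. Barreto (2014) proposed an on-line substitute, tree-based stochastic factorization (TBSF), and bounded the distance between the two value functions. We show how to multiply that bound by any factor $\eta\in(0,1]$, and we determine how much memory this takes. Our method, tree-based stochastic sparsification (TBSS), uses the same trees and reads the data once. With $L$ leaves, effective horizon $H$ and a tree structure shared by the actions, it needs $\tilde O(LH/\eta^2)$ bits on any fixed sequence of transitions, and $\tilde O(L^2H/\eta^2)$ bits if the data may depend on its memory. Different structures for different actions cost a further factor $|A|$. We prove that all four bounds are optimal among on-line algorithms, up to logarithmic factors. We also give a sharp error bound for TBSF itself, which shows that a change of algorithm is necessary.

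## 1 Introduction

Fitted Q-iteration turns reinforcement learning into a sequence of regression problems, which are often solved with ensembles of trees (Ernst, Geurts, and Wehenkel 2005). The resulting algorithm, FQIT, revisits the whole data set at every iteration. Barreto (2014) removed this requirement with TBSF, which solves a small model defined on the leaves. His main result, Proposition 1, bounds the distance between the outputs of TBSF and FQIT.

That bound equals the length of an interval containing all possible continuation values, and TBSF has no parameter that makes it small. This leaves open whether an on-line algorithm can reproduce FQIT to a prescribed accuracy, and at what cost.

We answer both questions. Our algorithm, TBSS, always satisfies Barreto's bound, and with high probability it satisfies the same bound multiplied by a factor $\eta$ chosen by the user. We then prove that, in the worst case, no algorithm can achieve this with less memory, up to logarithmic factors. The two results match simultaneously in the number of leaves, the number of actions, the horizon and the accuracy. All proofs are in the supplementary material that follows the references.

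## 2 Reinforcement Learning

We work with a Markov decision process with state space $S$, finite action set $A$ and discount factor $\gamma\in(0,1)$. Let
$$H=\frac1{1-\gamma},\qquad h_t=\sum_{i=0}^{t-1}\gamma^i .$$
For an action-value function $Q$ we write $V(s)=\max_aQ(s,a)$, with matching accents and subscripts. Value iteration starts from zero, and $t=\infty$ denotes its limit.

An *on-line algorithm* reads at most $n$ transitions $(s_l,a_l,r_l,\hat s_l)$, once and in order, and may draw fresh random bits. Its *memory* is the number of bits it keeps between transitions. Its value estimates are computed from this memory. When counting bits we assume that the rewards, after scaling, are integers of $O(\log n)$ bits. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in the parameters, including $n$.

We make no distributional assumption, and distinguish two kinds of data source.

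- An *oblivious* source fixes the sequence in advance. This includes the batch setting analyzed by Barreto (2014).
- An *adaptive* source may choose each transition after inspecting the past data and the algorithm's memory. This is the white-box model of Ajtai et al. (2022). It covers an agent whose exploration depends in any way on what it has learned.

## 3 Fitted Q-Iteration

FQIT has one ensemble $T^a$ for each action $a$. Throughout, we adopt the assumptions of Barreto's Proposition 1:

(i) The structure of the trees is fixed.

(ii) Every ensemble has $m$ leaves in total.

(iii) Every ensemble has $|T|$ trees.

Leaves of different trees or ensembles count as distinct, so there are $L=m|A|$ leaves. The trees are given and are not charged to the memory.

Let $T^a(s)$ be the set of $|T|$ leaves of $T^a$ that contain $s$. Transition $l$ *falls in* the leaves $T^{a_l}(s_l)$. Let $z_j$ be the number of transitions that fall in leaf $j$, and let $\bar r_j$ be their mean reward. FQIT is defined once all $z_j$ are positive. Put
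$$\hat r(s,a)=\frac1{|T|}\sum_{j\in T^a(s)}\bar r_j,\qquad \kappa_l(s,a)=\frac1{|T|}\sum_{j\in T^a(s)\cap T^{a_l}(s_l)}\frac1{z_j}.\tag{1}$$
The weights $\kappa_l(s,a)$ sum to one over $l$, and FQIT computes
$$\hat Q_{t+1}=\hat r+\gamma\hat P\hat V_t,\qquad \hat Pf(s,a)=\sum_l\kappa_l(s,a)f(\hat s_l).\tag{2}$$

### Fitted Q-Iteration with Bounded Memory

Number the leaves of each ensemble from $1$ to $m$, and write $\bar r^a_i$ for the mean reward of leaf $i$ of $T^a$. TBSF runs value iteration on a model with states $1,\dots,m$. In state $i$, action $a$ earns $\bar r_i^a$, draws a uniform transition $l$ from leaf $i$ of $T^a$, and moves to a uniform leaf of $T^a(\hat s_l)$. The estimate $\tilde Q_t(s,a)$ is the average over $T^a(s)$ of the model's values for action $a$. The model occupies $O(Lm)$ words.

Let $r_+$ be the mean of the $|T|$ largest numbers $\max_a\bar r_i^a$, and $r_-$ the mean of the $|T|$ smallest numbers $\min_a\bar r^a_i$. Set $\Delta=r_+-r_-$, which in Barreto's notation is $(\bar R^+_{\max}-\bar R^-_{\min})/|T|$. His Proposition 1 states that, for all $t>0$, all end states $\hat s_i$ and all actions $a$,
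$$|\hat Q_t(\hat s_i,a)-\tilde Q_t(\hat s_i,a)|\le\frac{\gamma-\gamma^t}{1-\gamma}\,\Delta.\tag{3}$$

Later analyses do not make this error vanish. Building on Sorg and Singh (2009), Barreto, Precup, and Pineau (2016) bound the error of general stochastic factorizations. For trees shared by the actions, their bound is $(1-1/|T|)H^2$ times the range of the $\bar r_j$. For kernel methods they obtain arbitrary accuracy by covering the end states with representative states. Pires and Szepesvári (2016) bound the policy loss of factored models in terms of model residuals. Kong et al. (2021) subsample transitions on-line to compute exploration bonuses, but their value regression uses all the data. We know of no earlier characterization of the memory needed to approximate FQIT.

## 4 Tree-Based Stochastic Sparsification

TBSF records how often each leaf leads to each other leaf. It does not record which leaves contain the *same* end state, and the maximum over actions depends on this information. We retain it for a small set of transitions.

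### Stochastic Sparsification

Define the *score* of transition $l$ as $\sigma_l=\kappa_l(s_l,a_l)$. From (1),
$$\kappa_l(s,a)\le\sigma_l\ \text{ for all }(s,a),\qquad\sum_l\sigma_l\le\frac L{|T|}.\tag{4}$$
The second inequality holds because each nonempty leaf contributes exactly $1/|T|$ to the sum. We sample transitions in proportion to their scores, which is an instance of sensitivity sampling (Langberg and Schulman 2010).

Scores can only decrease as data arrive. The sample can therefore be maintained with permanent random tags, as in priority sampling (Duffield, Lund, and Thorup 2007). Given a budget $B$, draw independent tags $U_l$ uniformly from $\{0,\dots,n-1\}$ and set
$$I_l=I\{U_l<nB\sigma_l\},\qquad p_l=\min\{1,\lceil nB\sigma_l\rceil/n\},\qquad w_l=I_l/p_l.\tag{5}$$
Once the indicator $I_l$ is zero it stays zero, and the transition can be discarded. TBSS replaces (2) by
$$\check Q_{t+1}=\hat r+\gamma\check P\check V_t,\qquad\check Pf(s,a)=\frac{\sum_l\kappa_l(s,a)w_lf(\hat s_l)}{\sum_l\kappa_l(s,a)w_l},\tag{6}$$
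where the sums run over the stored transitions. If the denominator vanishes we put $\check Pf(s,a)=f(\hat s_1)$, keeping the first end state for this purpose. Since $\check P$ is always an average, the iteration converges.

### Algorithm

**Algorithm 1** TBSS

*Input:* ensembles $T^a$, length bound $n$, budget $B$.

For each incoming transition $l$:

1. Update $z_j$ and $\bar r_j$ for $j\in T^{a_l}(s_l)$.
2. Draw $U_l$ and add $l$ to the buffer.
3. Delete from the buffer every $i$ with $U_i\ge nB\sigma_i$.
4. If more than $3BL/|T|$ transitions remain, delete $l$.
5. Optionally, compute $\check Q_t$ by (6) and change the exploration policy.

The cost of storing a transition depends on whether the following optional assumption holds:

(iv) All ensembles have the same structure.

Let $g=1$ under (iv) and $g=|A|$ otherwise. A stored transition consists of its action, its tag, and the indices of the leaves containing $s_l$ and $\hat s_l$. This takes $O(g|T|)$ words, so TBSS uses $O(gLB)$ words of $O(\log(nL))$ bits. The total depends neither on the number of trees nor on the dimension of $S$.

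Steps 1–4 take $O(LB)$ operations. By (1), both sums in (6) can be accumulated leaf by leaf, so one iteration takes $O(|A|LB)$ operations.

## 5 Theoretical Analysis

Our first result is (3) with an arbitrary factor in front.

**Proposition 1.** *There is an absolute constant $c_0$ with the following property. Let $\eta\in(0,1]$, $\delta\in(0,1/2]$ and $\lambda=\ln\frac{nLH}{\eta\delta}$. Take $B=\lceil c_0\lambda H/\eta^2\rceil$ for an oblivious source, or $B=\lceil c_0\lambda LH/\eta^2\rceil$ for an adaptive source. Then, with probability at least $1-\delta$,*
$$|\hat Q_t(\hat s_i,a)-\check Q_t(\hat s_i,a)|\le\eta\,\frac{\gamma-\gamma^t}{1-\gamma}\,\Delta\tag{7}$$
*simultaneously for every prefix of the data on which FQIT is defined, every end state $\hat s_i$ of that prefix, every $a$, and every $1\le t\le\infty$. With $\eta$ replaced by $1$, the inequality holds surely.*

The guarantee includes the end states that were discarded. In the setting of (3), we can give TBSS the $O(Lm)$ words that TBSF uses. The bound then improves by a factor $\eta=\tilde O(\sqrt{gH/m})$.

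The proof uses the fact that the variance of the value function accumulates slowly along a trajectory, which Azar, Munos, and Kappen (2013) exploited for tabular models. We carry it through the iteration with a concave change of variable. This requires no independence between the errors at different states and covers every $t$ and every $\eta\le1$.

Sample-complexity lower bounds do not show that this memory is necessary, since an on-line algorithm sees all the data and may summarize it in any way. With a single shared tree, for instance, counters reproduce FQIT exactly. The next result shows that polylogarithmically many trees rule out every substantially smaller summary.

**Proposition 2.** *There is an absolute constant $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$, $\gamma\in(0,1)$ and $|A|\ge2$ there is a number of trees $|T|=O(\log(1/\eta)\log(H|A|))$ such that, for every $m\ge3|T|^2$ and $g\in\{1,|A|\}$, there are ensembles with at most $m$ leaves each for which the following holds, with $L=m|A|$.*

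*The ensembles satisfy (i)–(iii), and also (iv) if $g=1$. Suppose that an on-line algorithm satisfies (7) for $t=\infty$ at the end of the stream, with probability at least $0.9$. Then its memory is*
$$\Omega\!\left(\frac{gLH}{\eta^2\,|T|\log^5(1/\eta)}\right)\ \text{for oblivious sources},\qquad\Omega\!\left(\frac{gL^2H}{\eta^2\,|T|^2\log^6(1/\eta)}\right)\ \text{for adaptive sources}.$$
*This holds even if the rewards lie in $\{-1,0,1\}$ and $n$ is polynomial in $L$, $H$ and $1/\eta$.*

A deterministic algorithm that is correct on every sequence is also correct against adaptive sources, so the second bound applies to it. Together, the two propositions give the worst-case memory needed to improve (3) by a factor $\eta$:

| | Oblivious source | Adaptive source |
|---|---|---|
| Assumptions (i)–(iv) | $\tilde\Theta(m\lvert A\rvert H/\eta^2)$ | $\tilde\Theta(m^2\lvert A\rvert^2H/\eta^2)$ |
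| Assumptions (i)–(iii) | $\tilde\Theta(m\lvert A\rvert^2H/\eta^2)$ | $\tilde\Theta(m^2\lvert A\rvert^3H/\eta^2)$ |

The lower bound hides bits in the multiplicities of points of a Boolean cube, an idea from the subspace-sketch lower bound of Li, Wang, and Woodruff (2019). Our construction places many such cubes in a tree ensemble and uses the Bellman equation to amplify the one being queried.

Finally, we ask how much of the error in (3) is really incurred by TBSF.

**Proposition 3.** *Assume (iv) and let $k=\min\{|A|,|T|\}$. For all $s$, $a$ and $t>0$,*
$$0\le\tilde Q_t(s,a)-\hat Q_t(s,a)\le\Delta\sum_{i=1}^{t-1}\gamma^i(1-k^{-i}).$$
*Whenever $k$ divides $|T|$, some instance with $\Delta=1$ attains the upper bound at an end state for every $t$.*

This sharpens (3) under (iv). It also shows that TBSF can incur at least half of the error allowed by (3) with just two trees and two actions. No analysis of TBSF could therefore yield (7) for $\eta<1/2$.

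## 6 Examples

In both examples the states are words of length $|T|$, and tree $i$ partitions them by their $i$-th letter. We write $[j]$ for the word whose letters all equal $j$. The data contain one transition from each $[j]$ under each action.

**Equality in Proposition 3.** Use the letters $-2,-1,0,1,\dots,k$ and the actions $1,\dots,|A|$. Let $x$ be a word containing each of $1,\dots,k$ exactly $|T|/k$ times. For $1\le j\le k$, action $j$ leads from $[j]$ to $x$ with reward $1$. All other rewards are $0$. Every action leads from $[-2]$ to $[-1]$ and from $[-1]$ to $x$, and all remaining transitions end in $[0]$. Then $\Delta=1$ and
$$\tilde Q_t([-1],a)=\sum_{i=1}^{t-1}\gamma^i,\qquad\hat Q_t([-1],a)=\sum_{i=1}^{t-1}\gamma^ik^{-i}.$$

**Barreto's second bound.** Under (iv), Proposition 2 of Barreto (2014) states that
$$\tilde Q_t-\hat Q_t\le\frac1{|T|}\Big[\gamma\bar R_{\rm dif}+\frac{\gamma^2-\gamma^t}{1-\gamma}(\bar R^+_{\max}-\bar R^+_{\min})\Big]$$
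at the end states. Here $\bar R^+_{\max}$ and $\bar R^+_{\min}$ are the sums of the $|T|$ largest and the $|T|$ smallest numbers $\max_a\bar r^a_i$, and $\bar R_{\rm dif}$ is the sum of the $|T|$ largest numbers $\max_a\bar r_i^a-\min_a\bar r_i^a$.

We have not used this bound as a benchmark because it fails as stated. Take two trees, with letters and actions in $\{1,2\}$. Let action $a$ lead from $[j]$ to the word $(1,2)$ with reward $I\{a=j\}$. The bound equals $\gamma$. At $(1,2)$, however, $\hat Q_t=h_t/2$ and $\tilde Q_t=1/2+\gamma h_{t-1}$. The difference $\gamma h_{t-1}/2$ exceeds $\gamma$ when, for example, $\gamma=0.9$ and $t=4$.

## 7 Conclusion

FQIT with fixed trees can be reproduced on-line to any accuracy, and TBSS does so with optimal worst-case memory up to logarithmic factors. In exchange for the factor $\eta$, it keeps a bounded buffer of transitions and has a small probability of failure.

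Our lower bounds use a worst-case order of the data and polylogarithmically many trees. In the adaptive case they also use the source's access to the memory. Less memory may suffice for independent samples, for very large numbers of trees, or for sources that observe only the agent's actions. These questions, and an empirical evaluation of TBSS, remain open.

## Supplementary Material

### A. Proof of Proposition 1

We handle adaptivity with a martingale inequality and a union bound, following Ben-Eliezer and Yogev (2019) and Braverman et al. (2021). By padding the stream, we may assume that it has length $n$.

**Lemma 1.** *Fix $n'\le n$, a vector $z\in\{1,\dots,n\}^L$, a pair $(s,a)$, a function $f:S\to[-3,3]$ and $\iota>0$. Define $\kappa_l=\kappa_l(s,a)$, $\sigma_l$, $I_l$, $p_l$ and $w_l$ using $z$ in place of the true counts. For either kind of source, each of the following inequalities fails with probability at most $e^{-\iota}$:*
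$$\sum_{l\le n'}\kappa_l(w_l-1)f(\hat s_l)<\frac\eta8\sum_{l\le n'}\kappa_lf(\hat s_l)^2+\frac{8\iota}{\eta B},\tag{8}$$
$$\sum_{l\le n'}I_l<2\sum_{l\le n'}p_l+\iota.\tag{9}$$

*Proof.* Condition on everything up to the arrival of transition $l$, excluding its tag. Since $z$ is fixed, this determines $\kappa_l$, $p_l$ and $f(\hat s_l)$, and $I_l$ is Bernoulli with mean $p_l$.

Let $Y_l=(\eta/8)B\kappa_l(w_l-1)f(\hat s_l)$. If $p_l=1$, then $Y_l=0$. Otherwise $B\kappa_l\le B\sigma_l\le p_l$. In both cases, conditionally,
$$|Y_l|\le1,\qquad\mathbb EY_l=0,\qquad\mathbb EY_l^2\le v_l:=(\eta/8)^2B\kappa_lf(\hat s_l)^2.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum_l(Y_l-v_l)$ is a supermartingale. Markov's inequality gives (8). Similarly, $\mathbb Ee^{I_l}\le e^{2p_l}$ gives (9). ∎

**Step 1: normalization.** Fix a prefix on which FQIT is defined. The mean of $\bar r_j$ over any $|T|$ distinct leaves of one ensemble lies in $[r_-,r_+]$. If $\Delta=0$, then $\hat r$ is constant and $\hat Q_t=\check Q_t$.

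Otherwise, replace each reward $r$ by $(r-r_-)/\Delta$. This leaves the buffer unchanged and applies the same affine map to $\hat Q_t$ and $\check Q_t$. We may thus assume $[r_-,r_+]=[0,1]$. Then $\hat V_t$ and $\check V_t$ take values in $[0,h_t]$, and both $\hat Q_t-\hat r$ and $\check Q_t-\hat r$ lie in $[0,\gamma h_{t-1}]$. As $\gamma h_{t-1}=(\gamma-\gamma^t)/(1-\gamma)$, this proves the last assertion of the proposition.

**Step 2: a finite family of functions.** Let $\xi=\eta/(12H)$. We construct a nonrandom family $\mathcal X$ of functions $S\to[0,1]$ such that every normalized $\hat V_t/h_t$ is uniformly within $\xi$ of a member.

For an oblivious source, take the functions $\hat V_t/h_t$ for all prefixes and all $t\le t_0=\lceil H\ln(1/\xi)\rceil$. For $t>t_0$ we have $0\le\hat V_t-\hat V_{t_0}\le h_t-h_{t_0}$. Hence
$$|\hat V_t/h_t-\hat V_{t_0}/h_{t_0}|\le(h_t-h_{t_0})/h_t\le\gamma^{t_0}\le\xi .$$

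For an adaptive source, we first bound the normalized leaf rewards. The count-weighted mean $\rho$ of the $\bar r_j$ is the same in every tree of $T^a$. Choosing from each tree a leaf with $\bar r_j\ge\rho$, or one with $\bar r_j\le\rho$, shows that $\rho\in[0,1]$. The rewards of two leaves of one tree differ by at most $|T|$, as we see by completing both with the same $|T|-1$ leaves from the other trees. Thus $\bar r_j\in[-|T|,|T|+1]$.

Now $\hat Q_t(s,a)/h_t$ is the mean over $j\in T^a(s)$ of numbers $q_j$, each a convex combination of $\bar r_j$ and a number in $[0,1]$. Round the $q_j$ to multiples of $\xi$, maximize over $a$, and clip to $[0,1]$. The functions obtainable in this way form a suitable family of size $(O(|T|/\xi))^L$.

**Step 3: the union bound.** Define $\phi_\pm(x)=\pm x+\eta x(1-x)$. On $[0,1]$ these functions are $2$-Lipschitz and bounded by $1$ in absolute value. Apply Lemma 1 to every $n'\le n$ and every
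$$f=\phi_\pm(X)-c,\qquad X\in\mathcal X,\quad c\in\xi\mathbb Z\cap[-1,2].$$
For an oblivious source, use the true counts of the prefix, with zeros replaced by ones, and all pairs $(\hat s_i,a)$. For an adaptive source, use all $n^L$ vectors $z$ and all of the at most $2^L$ possible sets $T^a(s)$.

Let $\iota$ be the logarithm of $2/\delta$ times the number of applications. Then $\iota=O(\lambda)$ in the first case and $\iota=O(L\lambda)$ in the second. Choose $c_0$ so that $B\ge108\iota H/\eta^2=9\iota/(\eta\xi)$.

With probability at least $1-\delta$, all these instances of (8) and (9) hold, and we assume this from now on. By (4) and (9), at every moment
$$\sum_lI_l<2(BL/|T|+1)+\iota\le3BL/|T|.$$
Line 4 of Algorithm 1 therefore never deletes anything, and the buffer is exactly $\{l:I_l=1\}$.

**Step 4: one backup.** Fix a prefix and a pair $(\hat s_i,a)$, at which $\hat P$ and $\check P$ will be evaluated. For $X\in\mathcal X$, let $\mu=\hat PX$ and $v=\hat P(X-\mu)^2$. Then $\hat P\phi_\pm(X)=\phi_\pm(\mu)-\eta v$.

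Choose a grid point $c\in[\phi_\pm(\mu)+\xi,\phi_\pm(\mu)+2\xi]$. The function $f=\phi_\pm(X)-c$ satisfies $|f|\le2|X-\mu|+2\xi$, and
$$\hat Pf\le-\eta v-\xi,\qquad\hat Pf^2\le8v+8\xi^2.$$
When we substitute these bounds in (8), the variance cancels:
$$\sum_l\kappa_lw_lf(\hat s_l)<-\xi+\eta\xi^2+\frac{8\iota}{\eta B}\le\xi\Big(-1+\frac1{12}+\frac89\Big)<0.$$
Hence the denominator in (6) is positive, and $\check P\phi_\pm(X)<c\le\phi_\pm(\hat PX)+2\xi$.

Replacing $X$ by $\hat V_t/h_t$ costs at most $4\xi$ more. Multiply by $h_t$, note that $6\xi h_t\le\eta/2$, and write $\psi_t(x)=x-x^2/h_t$. We obtain
$$\check P\big[\pm\hat V_t+\eta\psi_t(\hat V_t)\big]\le\pm\hat P\hat V_t+\eta\psi_t(\hat P\hat V_t)+\frac\eta2.\tag{10}$$

**Step 5: induction.** We claim that, at all end states and for all actions,
$$|\check Q_t-\hat Q_t|\le\eta\psi_t(\hat Q_t)+\frac\eta2(h_t-1).\tag{11}$$
For $t=1$ the left side is zero and the right side is nonnegative. Suppose that (11) holds for $t$. The maps $x\mapsto x\pm\eta\psi_t(x)$ are nondecreasing on $[0,h_t]$, so they commute with the maximum over actions. Thus (11) also holds with $V$ in place of $Q$. Combining this with (10) for both signs gives
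$$|\check Q_{t+1}-\hat Q_{t+1}|=\gamma|\check P\check V_t-\hat P\hat V_t|\le\eta\gamma\psi_t(\hat P\hat V_t)+\frac\eta2\gamma h_t.\tag{12}$$

For $r\in[0,1]$, the Cauchy–Schwarz inequality gives $(r+\gamma y)^2\le(1+\gamma h_t)(r^2+\gamma y^2/h_t)$. Since $h_{t+1}=1+\gamma h_t$, it follows that
$$\psi_{t+1}(r+\gamma y)\ge r-r^2+\gamma\psi_t(y)\ge\gamma\psi_t(y).$$
Taking $r=\hat r$ and $y=\hat P\hat V_t$ shows that (12) implies (11) for $t+1$.

Finally, $\psi_t\le h_t/4$, so the right side of (12) is at most $\eta\gamma h_t$. This proves (7) for finite $t$. The case $t=\infty$ follows by taking limits. ∎

### B. Proof of Proposition 2

The first part of the stream will encode a large table. The second part will encode a query, whose answer can be read from one value of $\hat Q_\infty$. We begin with the encoding of one table entry. Write $x_+=\max\{x,0\}$.

**Lemma 2.** *Let $N=2^d$, $\Lambda=\lceil\sqrt{2N\ln(4N)}\rceil$ and $M=4\Lambda Nd$. There is a set $\mathcal Y$ of at least $2^{N-2}$ functions $y$ on $\{0,1\}^d$, with $y(0)=0$ and $y(u)=\pm1$ for $u\ne0$, such that the following holds. Each $y\in\mathcal Y\cup\{0\}$ has a multiset $\mathcal M_y$ of $M$ pairs $(x,k)\in\{0,1\}^d\times\{0,\dots,d-1\}$, and for all such $y,y'$ and all $u$,*
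$$\frac1M\sum_{\mathcal M_y}(\langle x,u\rangle-k)_+-\frac1M\sum_{\mathcal M_{y'}}(\langle x,u\rangle-k)_+=\frac{y(u)-y'(u)}{4\Lambda d}.$$

*Proof.* Let $\hat y(x)=\sum_uy(u)(-1)^{\langle x,u\rangle}$. By Hoeffding's inequality and a union bound, at least half of the $2^{N-1}$ sign patterns satisfy $\max_x|\hat y(x)|\le\Lambda$. Let $\mathcal Y$ consist of these.

Put $\theta_0=-2$ and $\theta_k=4(-1)^{k+1}$ for $k\ge1$. Comparing successive differences shows that
$$\sum_{k=0}^{d-1}\theta_k(i-k)_+=(-1)^i-1\qquad(i=0,\dots,d).$$
Give $(x,k)$ the multiplicity $4\Lambda+\theta_k\hat y(x)$, which is a nonnegative integer. Since $\sum_x\hat y(x)=Ny(0)=0$, the multiplicities sum to $M$. The part of $\sum_{\mathcal M_y}(\langle x,u\rangle-k)_+$ that depends on $y$ is
$$\sum_x\hat y(x)\big((-1)^{\langle x,u\rangle}-1\big)=Ny(u),$$
by Fourier inversion. Dividing by $M$ proves the lemma. ∎

**Parameters.** Let $\omega=1/(6d+4)$, and choose the largest $d$ such that
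$$256\,\Lambda d\,\eta<\omega.\tag{13}$$
For $\eta_0$ small enough, $d\ge3$, $d=O(\log(1/\eta))$ and $N=\Omega(\eta^{-2}/\log^5(1/\eta))$. Set
$$G=\lceil H\rceil,\quad\ell=\lceil2\ln(G|A|)\rceil,\quad|T|=\ell(6d+4),\quad\bar m=\lfloor m/|T|\rfloor\ge3|T|.$$
Name the actions $0,\dots,|A|-1$. Let $g'=1$ if $g=1$, and $g'=|A|-1$ otherwise. For oblivious sources let $C=J=1$. For adaptive sources let $C=|A|-1$ and $J=\lfloor\bar m/(4d)\rfloor$. The indices $\alpha$, $c$ and $\beta$ will range from $1$ to $G$, $C$ and $J$, respectively.

Assign to the pairs $(\alpha,c)$ codewords in $\{0,1\}^{4\ell}$ at mutual Hamming distance at least $\ell$. A greedy choice succeeds, because a ball of radius $\ell$ contains at most a fraction $e^{-\ell/2}\le1/(G|A|)$ of the cube.

**States and trees.** Take an alphabet of $\bar m$ letters, of three kinds:

- *sinks* $\mathsf s_{-1},\mathsf s_0,\mathsf s_1$;
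- *control letters* $\mathsf o$, $\mathsf n$, $\mathsf p_{\beta,i}$ for $1\le i\le d$, and $\mathsf a_{i,0},\mathsf a_{i,1}$ for $1\le i\le4\ell$;
- *data letters*, which are all the others.

Since $5+8\ell\le\bar m/4$ and $Jd\le\bar m/4$, there are at least $\bar m/2$ data letters.

A state is a list of $g'$ words of length $|T|$, numbered modulo $g'$. Action $b$ *reads* word number $b$: tree $i$ of $T^b$ partitions the states by the $i$-th letter of that word. Each ensemble has $\bar m|T|\le m$ leaves, and (iv) holds if $g'=1$.

Let $[j]$ be the state whose letters all equal $j$. Every transition will start at a state of this form. Put $q(j,b)=(1-\gamma)\hat Q_\infty([j],b)$ and $V=(1-\gamma)\hat V_\infty$, which lie in $[-1,1]$. Equation (2) then gives two rules:

- The normalized value $(1-\gamma)\hat Q_\infty(s,b)$ is the mean of $q(j,b)$ over the letters $j$ of the word that $b$ reads in $s$.
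- The number $q(j,b)$ is the mean of $(1-\gamma)r+\gamma V(\hat s)$ over the transitions from $([j],b)$.

**The prefix.** Let $W(\alpha,c,\beta,x,k)$ be the following word of length $|T|$:

- for each $i\le d$, $\ell$ copies of $\mathsf p_{\beta,i}$ if $x_i=1$, and of $\mathsf o$ otherwise;
- $\ell k$ copies of $\mathsf n$ and $\ell(d-k)$ copies of $\mathsf o$;
- for each $i\le4\ell$, $d+1$ copies of $\mathsf a_{i,e}$, where $e$ is bit $i$ of the codeword of $(\alpha,c)$.

A *cell* is a tuple $(j,a,\alpha,\tau)$, where $j$ is a data letter, $a\in A$ and $0\le\tau<g'$. A *block* is a pair $(c,\beta)$. There are $Z\ge\bar m|A|Gg'/2$ cells and $K=CJ$ blocks. A *table* $Y$ assigns a member of $\mathcal Y$ to each pair of a cell and a block.

For every $j,a,\alpha,c,\beta$ and $1\le i\le M$, the prefix contains one transition from $([j],a)$ with reward $0$. For each $\tau$, word number $c+\tau$ of its end state is $W(\alpha,c,\beta,x,k)$. Here $(x,k)$ is the $i$-th element of $\mathcal M_y$, and $y$ is the entry of $Y$ at cell $(j,a,\alpha,\tau)$ and block $(c,\beta)$. Each pair $([j],a)$ thus receives $GKM$ transitions, whatever the table.

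**The suffix.** A *query* consists of a cell $(j,a,\alpha,\tau)$ and, for each block, a point $u_{c\beta}\in\{0,1\}^d$ and a reference $y'_{c\beta}\in\mathcal Y\cup\{0\}$. If $y_{c\beta}$ are the entries of $Y$ in that cell, the *answer* to the query is
$$D=\frac1K\sum_{c,\beta}\big(y_{c\beta}(u_{c\beta})-y'_{c\beta}(u_{c\beta})\big)\in[-2,2].$$

To *set* a letter–action pair $(j',b)$ to $e\in\{-1,0,1\}$ means to append the transition $([j'],b,e,[\mathsf s_e])$. Let $b(c)$ be the nonzero action congruent to $c+\tau$ modulo $|A|-1$. These actions are distinct, and $b(c)$ reads word number $c+\tau$. The suffix depends only on the query and is built as follows.

1. Set $(\mathsf s_e,b)$ to $e$, for all $e$ and $b$.
2. Under action $b(c)$, set $\mathsf o$ to $0$, $\mathsf n$ to $-1$, and $\mathsf p_{\beta,i}$ to bit $i$ of $u_{c\beta}$. Set $\mathsf a_{i,e}$ to $0$ if $e$ is bit $i$ of the codeword of $(\alpha,c)$, and to $-1$ otherwise. Under every other nonzero action, set all control letters to $-1$.
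3. Under action $0$, give each control letter one transition to $[j]$ with reward $0$.
4. For each block $(c,\beta)$ and each $(x,k)\in\mathcal M_{y'_{c\beta}}$, add a transition from $([j],a)$ with reward $0$. Every word of its end state has $\ell(\langle x,u_{c\beta}\rangle-k)_+$ letters $\mathsf s_{-1}$, and its other letters are $\mathsf s_0$.
5. For each $b\ne a$, add $3GKM$ copies of $([j],b,-1,[\mathsf s_{-1}])$.

All leaves are now nonempty, $[j]$ is an end state, and the stream has polynomial length.

**Lemma 3.** *If $D=0$, then $q(j,a)=0$. Otherwise $q(j,a)$ has the sign of $D$, and $|q(j,a)|>8\gamma\eta|D|$.*

*Proof.* By item 1, $V([\mathsf s_e])=e$. Hence every pair that was set to $e$ has $q=e$. Let $v=V([j])$. By item 3, action $0$ has normalized value $\gamma v$ at every end state of the prefix.

Consider a prefix transition from $([j],a)$ with indices $\alpha',c,\beta,i$. At its end state, the nonzero actions have the following normalized values.

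- If $\alpha'=\alpha$, action $b(c)$ has value $\omega(\langle x,u_{c\beta}\rangle-k)$, where $(x,k)$ is the $i$-th element of $\mathcal M_{y_{c\beta}}$.
- An action $b(c')$ with $(\alpha,c')\ne(\alpha',c)$ meets at least $\ell$ mismatched code bits. Its value is at most $(\ell d-\ell(d+1))/|T|=-\omega$.
- Every other nonzero action has value $-1$.

Let $\zeta_l$ be the largest of these values for transition $l$. It does not involve $v$. The end states in item 4 have value $-\omega(\langle x,u_{c\beta}\rangle-k)_+$. Therefore $q(j,a)=F(v)$, where
$$F(w)=\frac{\gamma}{(G+1)KM}\Big[\sum_l\max\{\gamma w,\zeta_l\}-\omega\sum_{c,\beta}\sum_{\mathcal M_{y'_{c\beta}}}(\langle x,u_{c\beta}\rangle-k)_+\Big]$$
and $l$ runs over the $GKM$ prefix transitions from $([j],a)$. Lemma 2 gives
$$F(0)=\frac{\gamma\omega D}{4\Lambda d\,(G+1)}.$$

The piecewise linear function $w-F(w)$ has slope at least $1/(G+1)$ everywhere. It therefore has a unique root $v^*$, which has the sign of $D$ and satisfies $|v^*|\le(G+1)|F(0)|\le\omega$.

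On $[-\omega,\omega]$, each of the $(G-1)KM$ transitions with $\alpha'\ne\alpha$ contributes $\gamma w$ to the first sum. On this interval the slope of $w-F(w)$ is thus at most
$$1-\gamma^2\frac{G-1}{G+1}\le\frac2H+\frac2{G+1}\le\frac8{G+1},$$
where we used $G+1\le3H$. Hence $|v^*|\ge\gamma\omega|D|/(32\Lambda d)$. By (13), this exceeds $8\gamma\eta|D|$ when $D\ne0$.

It remains to show that $q(j,a)=v^*$. Since $v\ge q(j,a)=F(v)$, we have $v\ge v^*>-1/2$. Item 5 ensures that $q(j,b)\le1/4-3/4=-1/2$ for $b\ne a$. So $v=q(j,a)=F(v)$, which gives $v=v^*$. ∎

Since $\Delta\le2$, an algorithm that satisfies (7) for $t=\infty$ estimates $q(j,a)$ to within $2\gamma\eta$. Draw the table $Y$ uniformly at random. Let $\Sigma$ be the algorithm's memory after the prefix, and suppose that it has $\mathfrak b$ bits.

**Oblivious sources.** Here $K=1$. A query with reference $0$ and point $u\ne0$ has answer $y(u)=\pm1$. By Lemma 3, each of the $Z(N-1)$ signs in $Y$ can be recovered from $\Sigma$ with probability at least $0.9$, by running the algorithm on the corresponding suffix.

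By Fano's inequality, each sign has conditional entropy below $1/2$ bit given $\Sigma$. The entropy of $Y$ is at least $Z(N-2)$ bits. As $N\ge8$, subadditivity of entropy gives
$$\mathfrak b\ge Z(N-2)-Z(N-1)/2\ge ZN/4.$$
Since $Z=\Omega(gLH/|T|)$, this is the first bound.

**Adaptive sources.** Call a table *good* for a memory state if, for every query, the algorithm started from that state and run on the suffix estimates that table's $q(j,a)$ to within $2\gamma\eta$ with probability greater than $1/2$. The source knows $Y$ and $\Sigma$, so it can choose a violating query whenever one exists. Hence $Y$ is good for $\Sigma$ with probability at least $4/5$.

Suppose that two tables $Y$ and $Y'$ differ in at least $K/2$ blocks of some cell. Each such block has a point at which the entries differ by $\pm2$, and at least $K/4$ of these differences have the same sign. Query those points, use $u=0$ in the other blocks, and take the entries of $Y'$ as references.

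Then $|D|\ge1/2$ for $Y$, while $D=0$ for $Y'$. By Lemma 3, the two values of $q(j,a)$ are more than $4\gamma\eta$ apart. The suffix is the same for both tables, so they cannot be good for the same memory state.

Consequently, any two tables that are good for one memory state agree in more than $K/2$ blocks of every cell. The fraction of tables that are good for a given state is therefore at most
$$\big(2^K|\mathcal Y|^{-K/2}\big)^Z\le2^{-ZK(N/2-2)}\le2^{-ZKN/4}.$$
Summing over the memory states gives $4/5\le2^{\mathfrak b-ZKN/4}$, so $\mathfrak b\ge ZKN/4-1$. Since $K=\Omega(L/(|T|d))$, this is the second bound. ∎

### C. Proof of Proposition 3

Under (iv), identify corresponding leaves of the ensembles. Consider the following process with stages $0,\dots,t-1$. In state $s$, a tree is drawn uniformly, and $j$ is its leaf containing $s$. Action $a$ earns $\bar r^a_j$ and leads to the end state of a uniform transition from leaf $j$ of $T^a$. The initial state and action are prescribed.

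By backward induction, $\hat Q_t$ is the optimal value when each action is chosen before the tree is drawn, and $\tilde Q_t$ is the optimal value when it is chosen afterwards. Thus $\tilde Q_t\ge\hat Q_t$. The same comparison underlies the informed upper bounds for partially observable processes (Hauskrecht 2000).

Let $\pi_i(j)$ be an optimal deterministic policy of the second kind. We imitate it with a policy of the first kind. In state $s$ at stage $i\ge1$, the imitation chooses uniformly from a set of $k$ actions that includes $\pi_i(j)$ for every leaf $j$ containing $s$. Every history through stage $i$ then has at least $k^{-i}$ times its probability under $\pi$.

Let $\mu_i$ and $\nu_i$ be the laws of the leaf–action pair at stage $i$ under $\pi$ and under the imitation. They coincide if $k^{-i}=1$. Otherwise,
$$\nu_i=k^{-i}\mu_i+(1-k^{-i})\nu_i'$$
for some probability law $\nu_i'$.

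Each tree has mass $1/|T|$ under $\mu_i$ and $\nu_i$, and hence also under $\nu_i'$. Each leaf therefore has mass at most $1/|T|$, so the expected reward under each of these laws lies in $[r_-,r_+]$. The imitation thus loses at most $(1-k^{-i})\Delta$ at stage $i$. Summing with weights $\gamma^i$ proves the upper bound, and the first example of Section 6 attains it. ∎
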